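\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\IIR}{\Delta_{\mathrm{IIR}}^{(m)}}

\begin{document}
\title{Timely Updates to Many Monitors\\ over Erasure Channels with Public Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends $k$-symbol updates to $m$ monitors over independent erasure channels with a common erasure probability $\delta$. Under infinite incremental redundancy (IIR) and fixed redundancy (FR), the age of information exceeds $1.5k/(1-\delta)$ by terms of order $\sqrt{k\ln m}$ and $\sqrt{k\ln k}$, respectively, when $m$ is fixed and $k\to\infty$. We remove both logarithms, assuming that erasures are reported publicly after every slot and that the symbol alphabet is large enough. In the same limit, a code that overlaps consecutive updates has excess age at most $C\sqrt k$, where $C$ depends only on $\delta$. A converse for all causal codes with zero-error decoding shows that order $\sqrt k$ is necessary when $m\ge2$. We also show that IIR is optimal up to $o(\sqrt k)$ if and only if $m\le 3+2/\delta$. When $m$ grows with $k$ at any rate, very long symbols allow an excess age of $O(\sqrt{k\ln\ln m})$.
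\end{abstract}

\section{Introduction}
The age of information (AoI) at a monitor is the time since its freshest decoded update was generated \cite{KYG}. Yates, Najm, Soljanin and Zhong \cite{YNSZ} compared two ways to keep this age small over erasure channels. IIR transmits an update until every monitor has decoded it, while FR moves on after a preset number of symbols. They showed that a tuned FR code matches single-monitor IIR to first order in the update size, and found numerically that FR is the better strategy when there are many monitors. In both strategies, most monitors spend the end of each transmission receiving symbols that only the unluckiest need. This work asks how much of that loss a code can avoid.

In our model, the source broadcasts one symbol from an alphabet of size $q\ge2$ in each slot $(t-1,t]$. Each of $m$ monitors loses it with probability $\delta\in(0,1)$, independently over monitors and slots, and we put $p=1-\delta$. After each slot, the source and all monitors learn who received the symbol. An update $M_u$ of $k$ symbols is available at each integer time $u\ge0$, and the updates are independent and uniform. A \emph{causal code} sends in slot $t$ any function of $M_0,\ldots,M_{t-1}$ and the earlier erasures. A monitor has \emph{decoded} $M_u$ when only one value of $M_u$ is consistent with what it has observed. Let $U_j(t)$ be the largest timestamp decoded by monitor $j$ by time $t$, or $0$ if there is none. The AoI of the code is
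\begin{equation}
\Delta=\limsup_{H\to\infty}\frac1{mH}\sum_{j=1}^m\E\int_0^H\bigl(t-U_j(t)\bigr)\,dt,
\end{equation}
and $\Delta_m^*$ is its infimum over all finite alphabets and causal codes.

The time $X$ that a monitor needs to receive $k$ symbols is negative binomial, with mean $\mu=k/p$ and standard deviation $\sigma=\sqrt{k\delta}/p$. We call $\Delta-\frac32\mu$ the \emph{excess age}. Let $e_m$ be the expected maximum of $m$ independent standard Gaussians, and define
\begin{equation}
m_\delta=\Bigl\lfloor3+\frac2\delta\Bigr\rfloor,\qquad
\psi(\kappa)=\frac{\sqrt{2\ln\kappa}}2+\frac1{\sqrt{2\ln\kappa}}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Fix $\delta$ and $m$ in the model above, and let $k\to\infty$. Then
\begin{equation}\label{eq:main}
\frac12e_{\min(m,m_\delta)}-o(1)\le\frac{\Delta_m^*-\frac32\mu}{\sigma}\le\psi\Bigl(\frac1{\delta p^2}\Bigr)+o(1).
\end{equation}
Moreover, the AoI of IIR is $\Delta_m^*+o(\sqrt k)$ if and only if $m\le3+2/\delta$. In that case $\Delta_m^*=\frac32\mu+\frac12e_m\sigma+o(\sqrt k)$.
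\end{theorem}

\begin{theorem}\label{thm:all}
In the same model, there are $c,C,k_0>0$, depending only on $\delta$, such that for all $k\ge k_0$ and all $m\ge3$,
\begin{equation}
c\sqrt k\le\Delta_m^*-\tfrac32\mu\le C\sqrt{k\ln\ln m}.
\end{equation}
\end{theorem}

The upper bound in \eqref{eq:main} is the same for every $m$, although the convergence to it is not uniform. The lower bounds hold for every alphabet. The upper bounds use large alphabets, and in Theorem~\ref{thm:all} the length of a symbol is exponential in a power of $m$.

Section~\ref{sec:base} records the excess ages of IIR and FR. Section~\ref{sec:OR} introduces an overlapped redundancy (OR) strategy and proves the upper bounds, and Section~\ref{sec:conv} proves the lower bounds. Section~\ref{sec:eval} evaluates the constants, and Section~\ref{sec:disc} discusses related work. Throughout, $k$ is large, and implied constants depend only on $\delta$ unless $m$ is said to be fixed.

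\section{AoI Under the IIR and FR Strategies}\label{sec:base}
By \cite{YNSZ}, IIR has AoI $\IIR=\mu+\E[Y^2]/(2\E[Y])$, where $Y$ is the maximum of $m$ independent copies of $X$. For fixed $m$, the variable $(Y-\mu)/\sigma$ has bounded second moment, so the central limit theorem (CLT) gives
\begin{equation}\label{eq:IIR}
\IIR=\tfrac32\mu+\tfrac12e_m\sigma+o(\sqrt k).
\end{equation}
The coefficient is unbounded, since $e_m=\sqrt{2\ln m}-o(1)$ as $m\to\infty$.

Also by \cite{YNSZ}, FR with length $n\ge k$ has AoI $n/2+nz+\E[X\mid X\le n]$ for every $m$, where $z=\Prob[X>n]/\Prob[X\le n]$. Its least excess age has order $\sqrt{k\ln k}$. For the upper bound, Hoeffding's inequality gives $z\le1/k$ at some $n=\mu+O(\sqrt{k\ln k})$. For the lower bound, Cauchy--Schwarz gives $n\ge\E[X\mid X\le n]\ge\mu-\sigma\sqrt z$, so the excess is at least $(n-\mu)/2+kz-\sigma\sqrt z$. This suffices when $n\ge\mu+\frac12\sigma\sqrt{\ln k}$. For smaller $n$, the Berry--Esseen theorem gives $z\ge k^{-1/7}$, and the term $kz$ dominates.

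\section{AoI Under Overlapped Redundancy}\label{sec:OR}
\subsection{Repair Rounds}
In this section a symbol consists of $b$ elements of a finite field $\F$ with $|\F|>m$, and each transmitted element is a linear form in the updates. Dimensions are divided by $b$, so that they are measured in symbols. The \emph{surplus} of a list of received symbols is its length minus the dimension of its span. Whenever a form is chosen to avoid a monitor's span, the earlier forms of the same slot count as received.

Suppose that some monitors are \emph{marked}. A $(T,\kappa)$ \emph{round} is a rule that fills $T$ slots with forms in a block of $T$ information symbols, using the feedback from those slots, so that
\begin{itemize}
\item every unmarked monitor has surplus zero, whatever the erasures;
\item every marked monitor has expected surplus at least $T/\kappa$.
\end{itemize}
We will use the surplus to carry information about older updates. The next two lemmas are proved in the Appendix.

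\begin{lemma}\label{lem:scalar}
Fix $1\le\ell\le m$ and $\kappa>(1-\delta^{\ell+1})/(\delta p^2)$. For some $T$, with $b=1$ and any large enough field, a $(T,\kappa)$ round exists for every marked set of size at most $\ell$.
\end{lemma}

\begin{lemma}\label{lem:vector}
There is $C_1=C_1(\delta)\ge4$ with the following property. For each $m\ge3$, there are $b$, $\F$ and $T\le C_1(\ln m)^7$ such that a $(T,C_1(\ln m)^{5/2})$ round exists for every marked set.
\end{lemma}

\subsection{The OR Strategy}
Frame $i\ge0$ is the interval $(in,(i+1)n]$, where $n\ge k$, and it carries the update $M_{in}$. Let $\cB$ be the space of forms in this update and $\cA$ the space of forms in the updates of earlier frames. Let $\cK_j$ be the span of everything monitor $j$ has received. Its \emph{backlog} is $\dim\cA-\dim(\cK_j\cap\cA)$.

Each transmitted element is a sum $P+G$ of a new part $P\in\cB$ and an old part $G\in\cA$. The new parts begin with $Q=\lfloor k/T\rfloor$ rounds on disjoint blocks of $M_{in}$. A monitor is marked in a round if its backlog is positive when the round starts. After the rounds, $P$ is chosen outside the span of each monitor's new parts, unless that span is already $\cB$. Given $P$, the old part is chosen so that $P+G\notin\cK_j$ for every monitor with positive backlog. These choices exist because $m$ proper affine subspaces cannot cover a vector space over $\F$.

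Consider a monitor that starts a frame with backlog $w$. If a received $P$ is independent of its earlier new parts, then $\cK_j\cap\cA$ is unchanged. Otherwise, while the backlog is positive, $\cK_j$ grows and its projection on $\cB$ does not, so $\cK_j\cap\cA$ grows. The backlog is therefore $(w-\nu)^+$, where $\nu$ is the surplus of the new parts received in the frame.

During the rounds $\nu\le w+T$, and $\nu=0$ if $w=0$. Afterwards $\nu$ increases only when the new parts already span $\cB$. Hence the monitor has decoded all updates sent so far once it has received $k+w+T$ symbols of the frame, and $k$ symbols suffice if $w=0$. If it receives $N_i$ symbols in frame $i$, its initial backlogs satisfy $w_0=0$ and
\begin{equation}\label{eq:lindley}
w_{i+1}=(w_i-\nu)^++k-(N_i-\nu)\le(w_i+k+T-N_i)^+.
\end{equation}
Finally, let $\Theta$ be the number of rounds of the frame in which the monitor is marked. Each adds at least $T/\kappa$ to $\nu$ in conditional expectation. By optional stopping,
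\begin{equation}\label{eq:wald}
T\,\E[\Theta\mid\text{earlier frames}]\le\kappa(w+T)\mathbf 1\{w>0\}.
\end{equation}

\subsection{AoI Bounds under OR}
Assume $T\le\sqrt k$ and $4\le\kappa\le k$. Set $\beta=\sqrt{2\ln\kappa}$ and $n=\lceil\mu+\beta\sigma+T/p\rceil$. By \eqref{eq:lindley}, $w_i\le W_i$, where $W_0=0$ and $W_{i+1}=(W_i+k+T-N_i)^+$. Let $J_i$ be the least $l\ge0$ with $W_{i-l}=0$, and let $S_l$ denote a sum of $l$ of the independent increments $k+T-N_i$. If $J_i=l\ge1$, then $W_i$ is positive and equals the sum of the last $l$ increments.

Let $D_i$ be the time needed, from time $in$, to receive $\lceil k+w_i+T\rceil$ symbols. Let $V_i$ be the time spent with positive backlog in frame $i$. If the rounds clear the backlog, then $V_i\le T\Theta$, and otherwise $\Theta=Q$. In both cases $V_i\le n\Theta/Q$. At time $in+t$, with $0\le t<n$, the age is at most
\[
t+n\mathbf 1\{t<D_i\}+nJ_i\mathbf 1\{t<V_i\},
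\]
because all updates of frames before $i-J_i$ have been decoded. Its mean over the frame is at most $n/2+D_i+J_iV_i$. With \eqref{eq:wald}, this yields
\begin{equation}\label{eq:OR1}
\Delta_{\rm OR}\le\frac n2+\frac{k+T+1}p+\frac1p\sum_{l\ge1}\E[S_l^+]
+\frac{n\kappa}{QT}\sum_{l\ge1}l\bigl(\E[S_l^+]+T\,\Prob[S_l>0]\bigr).
\end{equation}
Put $\omega=\beta/(p\sigma)$ and $\phi=\E[e^{\omega S_1}]$. Since $\E[S_1]\le-\beta p\sigma$ and $\beta^2\le2\ln k$,
\[
\ln\phi\le-\beta^2+\tfrac12np\delta\omega^2+O(n\omega^3)=-\tfrac12\beta^2+o(1).
\]
Thus $\phi\le(1+o(1))/\kappa$, so $\sum_l\phi^l\le\frac13+o(1)$ and $\kappa\sum_l l\phi^l\le\frac{16}9+o(1)$. We also have $\Prob[S_l>0]\le\phi^l$, $\E[S_l^+]\le\phi^l/(e\omega)$ and $n/(QT)=(1+o(1))/p$. As $\frac13+\frac{16}9<e$, it follows from \eqref{eq:OR1} that
\begin{equation}\label{eq:OR}
\Delta_{\rm OR}\le\tfrac32\mu+\psi(\kappa)\sigma+O(T)
\end{equation}
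for all $k$ beyond a threshold that depends only on $\delta$.

For fixed $m$, Lemma~\ref{lem:scalar} with $\ell=m$ allows $\kappa=1/(\delta p^2)\ge27/4$ and a constant $T$. This proves the upper bound in \eqref{eq:main}. For Theorem~\ref{thm:all}, we apply \eqref{eq:OR} and Lemma~\ref{lem:vector} when $C_1(\ln m)^7\le\sqrt k$. Otherwise $\ln k=O(\ln\ln m)$, and FR gives the upper bound.

A smaller modification of IIR starts every second update just before the last monitor finishes. In the Appendix, we show that this already helps beyond the threshold $m_\delta$.

\begin{lemma}\label{lem:beat}
For fixed $m>3+2/\delta$, there is $c'>0$ such that $\Delta_m^*\le\IIR-c'\sqrt k$ for all large $k$.
\end{lemma}

\section{AoI Under an Arbitrary Causal Code}\label{sec:conv}
Fix a code and any set of $\min(m,m_\delta)$ monitors. We bound from below the limit inferior of their time-average expected age. Averaging over all such sets then bounds the AoI. From here on, $m\le3+2/\delta$ denotes the size of the set, and its members are numbered $1,\ldots,m$. No estimate depends on the code, the alphabet or the number of other monitors. We use the parameters
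\[
\lambda=k^{0.01},\quad R=\lceil k^{0.03}\rceil,\quad\eta=k^{0.52},\quad\theta=k^{0.6},\quad L=\lceil k^{0.7}\rceil,\quad n=2\lceil\mu/2\rceil.
\]

\subsection{Structure of a Good Code}
Let $\cE$ be the erasure process of all monitors, including those outside the set. Let $\cF_t$ be generated by all updates and the erasures through slot $t$. Write $N_j(t,t')$ for the number of symbols that monitor $j$ receives in $(t,t']$, and $O_j^t$ for all symbols it receives through slot $t$. Define
\begin{equation}
\rho_j(v,t)=-\log_q\Prob\bigl[O_j^t\mid M_0,\ldots,M_{v-1},\cE\bigr],
\end{equation}
evaluated at the actual outcome. This measures what the monitor has learned about updates with timestamp at least $v$. It is $\cF_t$-measurable, nondecreasing in $t$, and zero for $t\le v$.

Call an integer $s>20n$ \emph{typical} if the following hold for all monitors $j,J$ and all integer times in $[s-20n,s+(R+20)n]$:
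\begin{align}
|N_j(t,t')-p(t'-t)|&\le\lambda\sqrt{t'-t},&&t\le t',\label{T1}\\
\rho_j(v,t')&\le\rho_j(v,t)+N_j(t,t')+\lambda,&&t\le t',\label{T2}\\
\rho_j(u,t)&\ge k+\rho_j(v,t)-\lambda,&&u<v,\ j\text{ has decoded }M_u\text{ by time }t,\label{T3}\\
\rho_j(v,t)&\le(1+\delta)\rho_J(v,t)+4\lambda^2\sqrt{t-v},&&v\le t.\label{T4}
\end{align}
Inequality \eqref{T4} limits how much one monitor can learn about a new update while another is kept busy with an old one.

The successive values of $U_j$ divide the time axis into intervals. If $s$ lies in such an interval $(u,v]$, and $U_j$ jumps to $v$ at time $d$, put
\begin{equation}
x_j(s)=\min\Bigl(d-\frac{u+v}2,\,3\mu\Bigr)-\frac32\mu.
\end{equation}
If $U_j$ never reaches $s$, put $x_j(s)=\frac32\mu$. Call $s$ \emph{regular} if it is typical, if $x_j(s+in/2)\le\theta$ for all $j$ and all integers $-6\le i\le2R+10$, and if $s$ is more than $2L$ from both ends of its interval for monitor~$1$. Finally, let $\hat u(t)$ be the largest integer $v\in[t-n,t]$ with $\rho_1(v,t)\ge k^{0.65}$, or $t-n$ if there is none. It is an $\cF_t$-measurable guess of the update being sent. The proofs of the next three lemmas are in the Appendix.

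\begin{lemma}\label{lem:typ}
Each $s>20n$ is typical with probability at least $1-k^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:area}
For every $H$ and $j$, we have $\int_0^H(t-U_j(t))\,dt\ge\sum_{1\le s\le H-6\mu}\bigl(\frac32\mu+x_j(s)\bigr)$. If $s$ is typical, then $x_j(s')\ge-O(\eta)$ for all $s'\in[s-3n,s+(R+5)n]$.
\end{lemma}

\begin{lemma}\label{lem:struct}
If $s$ is regular, there are timestamps $u_0<\cdots<u_{R+2}$ that are consecutive values of every $U_j$, with these properties:
\begin{enumerate}
\item $u_{r+1}-u_r=\mu+O(\theta)$, and $U_j$ jumps to $u_r$ at a time $d_j^r=u_r+\mu+O(\theta)$;
\item $\hat u(t)=u_r$ for $u_r+L\le t\le u_r+n-L$;
\item $\hat u(s)=u_0$, and $s+rn\in(u_r,u_{r+1}]$ for $0\le r\le R$.
\end{enumerate}
\end{lemma}

\subsection{The Lower Bound}
For any $s>20n$, define $\tau_r=\hat u(s)+rn+2L$ and
\begin{align*}
Z_j^r&=N_j(\tau_r,\tau_{r+1})-pn,&
\xi_j^r&=p\bigl(\tau_r-\hat u(\tau_r)\bigr)-\rho_j\bigl(\hat u(\tau_r),\tau_r\bigr),\\
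\Xi^r&=\textstyle\sum_j\xi_j^r,&
\Gamma_r&=\max_j(\xi_j^r-Z_j^r)-\Xi^r/m.
\end{align*}
Here $Z_j^r$ is the monitor's luck during update $r$, and $\xi_j^r$ is the progress it loses at the start of that update.

Suppose that $s$ is regular. Then $\tau_r=u_r+2L+o(L)$, so $\hat u(\tau_r)=u_r$. Put
\[
y_r=p(u_{r+1}-u_r)-k,\qquad\pi_j^r=\rho_j(u_{r+1},d_j^r)\ge0,\qquad\Pi^r=\textstyle\sum_j\pi_j^r.
\]
We write $\gtrsim$ for an inequality that holds up to an additive $O(k^{0.37})$. This absorbs the errors in \eqref{T1} and \eqref{T4} over intervals of length $O(L)$. In particular, \eqref{T1} and \eqref{T2} give $\xi_j^r\gtrsim0$. Since $0\le\tau_{r+1}-d_j^r=O(L)$, they also give
\[
p(d_j^r-u_r)-\xi_j^r+Z_j^r\gtrsim\rho_j(u_r,d_j^r).
\]
Applying \eqref{T3} to the right side, we obtain
\begin{equation}\label{eq:delay}
p(d_j^r-u_r)-k\gtrsim\xi_j^r-Z_j^r+\pi_j^r,\qquad0\le r\le R+1.
\end{equation}

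Now fix $r\le R$ and a monitor $J$. Let $w_J=\xi_J^r-Z_J^r-y_r$ and $t=\max(d_J^r,u_{r+1})\le\tau_{r+1}$. Then $\rho_J(u_{r+1},t)=\pi_J^r$, and \eqref{eq:delay} gives $p(t-u_{r+1})\gtrsim w_J+\pi_J^r$. By \eqref{T1} and \eqref{T2}, every monitor $j$ satisfies $\xi_j^{r+1}\gtrsim p(t-u_{r+1})-\rho_j(u_{r+1},t)$. Using \eqref{T4} when $j\ne J$, we find
\begin{equation}\label{eq:pair}
\xi_J^{r+1}\gtrsim w_J,\qquad\xi_j^{r+1}+\delta\pi_J^r\gtrsim w_J\quad(j\ne J).
\end{equation}
Choose $J$ to maximize $w_J$, so that $w_J=\Gamma_r+\Xi^r/m-y_r$. If $m\ge3$, add the first inequality of \eqref{eq:pair} with weight $\frac32$ to the other $m-1$, each with weight $\frac{m-3}{2(m-1)}$. The weights sum to $m/2$. The coefficient of $\pi_J^r$ is $(m-3)\delta/2$, which is at most $1$ because $m\le3+2/\delta$. If $m\le2$, use only the first inequality, with weight $m/2$. Either way,
\begin{equation}\label{eq:sharp}
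\tfrac m2y_r\gtrsim\tfrac m2\Gamma_r+\tfrac12\Xi^r-\tfrac32\Xi^{r+1}-\Pi^r.
\end{equation}
Summing the first inequality of \eqref{eq:pair} over all $J$, and using $|Z_J^r|\le\eta$, gives the cruder bound
\begin{equation}\label{eq:crude}
\tfrac m2y_r\ge\tfrac12\Xi^r-\tfrac12\Xi^{r+1}-O(\eta).
\end{equation}

By Lemma~\ref{lem:struct}, $p\,x_j(s+rn)=p(d_j^{r+1}-u_{r+1})-k+y_r/2$. Thus \eqref{eq:delay} implies
\[
p\sum_jx_j(s+rn)\gtrsim\Xi^{r+1}+\Pi^{r+1}-\sum_jZ_j^{r+1}+\tfrac m2y_r.
\]
Sum this over $0\le r\le R$, using \eqref{eq:crude} for $r=0$ and $r=R$, and \eqref{eq:sharp} otherwise. The terms $\Xi^2,\ldots,\Xi^R$ and $\Pi^1,\ldots,\Pi^{R-1}$ cancel, and the remaining $\Xi^r$ and $\Pi^r$ have positive coefficients. Hence
\begin{equation}\label{eq:sum}
p\sum_{r=0}^R\sum_jx_j(s+rn)\ge\frac m2\sum_{r=1}^{R-1}\min(\Gamma_r,3\eta)-\sum_{r=1}^{R+1}\sum_jZ_j^r-O(\eta).
\end{equation}
If $s$ is typical but not regular, \eqref{T1} and Lemma~\ref{lem:area} give \eqref{eq:sum} with error $O(R\eta)$. For every outcome, it holds with error $O(Rk)$.

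We next take expectations, without conditioning on regularity. For $r\ge1$, the time $\tau_r\ge s$ is $\cF_s$-measurable. The $Z_j^r$ are therefore independent centered binomials, independent of $\cF_{\tau_r}$, while the $\xi_j^r$ are $\cF_{\tau_r}$-measurable. Condition on $\cF_{\tau_r}$. A maximizer of $-Z_j^r$, with ties broken at random, is uniform on the monitors. Evaluating the maximum in $\Gamma_r$ there shows that $\Gamma_r$ has conditional mean at least $\E[\max_j(-Z_j^r)]$. If $\max_j\xi_j^r-\Xi^r/m\le2\eta$, truncation at $3\eta$ changes this mean by $o(1)$, by Hoeffding's inequality. Otherwise $\min(\Gamma_r,3\eta)\ge2\eta-\max_j|Z_j^r|$, whose mean exceeds $\eta$. In both cases, the CLT gives
\begin{equation}\label{eq:gamma}
\E[\min(\Gamma_r,3\eta)]\ge(e_m-o(1))\sqrt{k\delta}.
\end{equation}

Let $\bar x_H$ be the average of $\E[x_j(s)]$ over $j$ and $s\le H$, where $H$ is large. We may assume $\bar x_H\le\eta$, since otherwise the bound below already holds. By Lemmas~\ref{lem:typ} and~\ref{lem:area} and Markov's inequality, $\Prob[x_j(s)>\theta]$ is $O(\eta/\theta)$ on average over $s$. The last condition of regularity excludes a further fraction $O(L/k)$ of the times, because the intervals concerned have length $\mu+O(\theta)$ by \eqref{eq:tight} in the Appendix. On average, $s$ therefore fails to be regular with probability $O(R\eta/\theta+L/k)=O(k^{-0.05})$. Averaging \eqref{eq:sum} over $s$, dividing by $pm(R+1)$ and using \eqref{eq:gamma}, we obtain
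\begin{equation}
\liminf_{H\to\infty}\bar x_H\ge\bigl(\tfrac12e_m-o(1)\bigr)\sigma-O\bigl(\eta/R+\eta k^{-0.05}\bigr)=\bigl(\tfrac12e_m-o(1)\bigr)\sigma.
\end{equation}
By Lemma~\ref{lem:area}, this proves the lower bound in \eqref{eq:main}, uniformly in the number of monitors. The lower bound of Theorem~\ref{thm:all} follows. Together with \eqref{eq:IIR} and Lemma~\ref{lem:beat}, it also completes the proof of Theorem~\ref{thm:fixed}.

\section{Evaluation}\label{sec:eval}
The table lists the constants of Theorem~\ref{thm:fixed}, rounded outward. For $m\le m_\delta$, the optimal excess age in units of $\sigma$ tends to $e_m/2$. For each larger fixed $m$, its limit points lie between the last two rows.
\begin{center}
\begin{tabular}{c|cccc}
$\delta$&0.1&0.2&0.3&0.4\\\hline
$m_\delta$&23&13&9&8\\
$e_{m_\delta}/2$&0.96&0.83&0.74&0.71\\
$\psi(1/(\delta p^2))$&1.57&1.51&1.49&1.50
\end{tabular}
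\end{center}
In these units, the excess age of FR diverges with $k$, and that of IIR diverges with $m$. As $\delta\to0$, the last two rows both equal $\frac12\sqrt{2\ln(1/\delta)}+o(1)$. Theorem~\ref{thm:fixed} thus determines the second-order coefficient for every $m$ up to an error that vanishes with $\delta$. For growing $m$, the excess age in Theorem~\ref{thm:all} is of smaller order than that of FR whenever $\ln m=k^{o(1)}$, which includes every polynomial growth rate.

\section{Discussion}\label{sec:disc}
With public feedback and large symbols, the loss from waiting for slow monitors can be held to $O(\sqrt k)$, with one constant for all fixed $m$. OR needs more feedback than IIR, and FR needs none. Our comparisons are also asymptotic. The rounds of Lemma~\ref{lem:scalar} sort symbols into up to $2^m$ classes, and those of Lemma~\ref{lem:vector} are shorter only because their symbols are very long. We have not found the exact coefficient for $m>m_\delta$, and we do not know whether the factor $\sqrt{\ln\ln m}$ is necessary.

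For one monitor, the work that followed \cite{YNSZ} includes optimal linear block codes without feedback \cite{NTN} and optimal dropping of rateless updates with feedback \cite{FYrateless}. For several monitors, Zhong, Soljanin and Yates \cite{ZSY} stop an update after a chosen number of acknowledgments, and Lin, Lin and Wei \cite{LLW} schedule rateless updates by a Markov decision process. Chen and Saeedi Bidokhti \cite{CB} study coding for two users who want different streams.

The closest earlier scheme is that of Feng and Yang \cite{FYadaptive}, for two users with unequal erasure rates. They mask an old update with new symbols that only the lagging user has received. The strong user keeps its IIR age, and the weak user has age $O(k)$. OR extends their masking idea to any number of monitors, a case they left open.

Several of our tools come from elsewhere. Sending forms that are new to every receiver is standard in network coding with feedback \cite{SSM}. The subspace in Lemma~\ref{lem:scalar} adapts the group key agreement scheme in \cite[Appendix~A]{SMFD}, with unmarked monitors in the role of eavesdroppers. Lemma~\ref{lem:vector} uses the idea of indexing secrets by all predicates, as in Applebaum and Arkis \cite{AA}, and the threshold conversion used for slice access structures \cite{LV,ABFNP}. Inequality \eqref{T4} is a sample-path form of the entropy comparison behind the capacity of the two-user erasure broadcast channel with feedback \cite{GT}.

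\appendix
The rounds of Lemmas~\ref{lem:scalar} and~\ref{lem:vector} have two phases, with $T=T_1+T_2$. If nobody is marked, the whole round is uncoded. Otherwise the first phase sends $T_1$ information symbols uncoded, and the source then selects a subspace $\cY$ of their span, of dimension $y$. In the remaining $T_2$ slots, each element is a form in $\cY$ outside the span of every unmarked monitor, if such a form exists. If not, it is an unused coordinate of the block. Unmarked monitors thus never have surplus.

Suppose that, after the first phase, $\cY$ meets each unmarked span in dimension at most $a$ and each marked span in dimension at least $a+g$, where $a\ge0$. Suppose also that $y\le pT_2$, and that all running reception counts in the second phase stay within $\epsilon$ of their means. No unmarked span contains $\cY$ during the first $\lfloor(y-a-\epsilon-1)/p\rfloor$ slots of that phase. Since $|\F|>m$, these slots carry only forms in $\cY$. A marked monitor receives at least $y-a-2\epsilon-2$ of them, and they raise the dimension of its span by at most $y-a-g$. Hence
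\begin{equation}\label{eq:surplus}
\text{every marked monitor has surplus at least }g-2\epsilon-2.
\end{equation}

\begin{IEEEproof}(Lemma~\ref{lem:scalar})
For each nonempty set $h$ of marked monitors, let $C_h$ consist of the first-phase symbols whose set of marked receivers is exactly $h$. Let $r_h$ be the largest integer at most $\delta|C_h|$ such that every unmarked monitor missed at least $r_h$ symbols of $C_h$. Let $\cY_h$ be spanned by the combinations of $C_h$ given by an $r_h\times|C_h|$ Vandermonde matrix, and let $\cY=\bigoplus_h\cY_h$. A nonzero form in $\cY_h$ has fewer than $r_h$ zero coefficients on $C_h$. Hence $\cY$ meets every unmarked span trivially, and we take $a=0$. A marked monitor $j$ knows $\cY_h$ whenever $j\in h$.

Let $T_1\to\infty$. By the law of large numbers, with probability tending to one, $y\le(\delta(1-\delta^\ell)+o(1))T_1$ and we may take $g=(\delta p-o(1))T_1$. Choose $T_2=\lceil(\delta(1-\delta^\ell)/p+\zeta)T_1\rceil$ with $\zeta>0$, and $\epsilon=T_1^{2/3}$. By \eqref{eq:surplus}, the expected surplus is at least $(\delta p-o(1))T_1$. Finally,
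\[
\frac{T_1+T_2}{\delta pT_1}\to\frac{1-\delta^{\ell+1}+p\zeta}{\delta p^2},
\]
which is below $\kappa$ for small $\zeta$. There are finitely many marked sets, so one $T_1$ serves them all.
\end{IEEEproof}

\begin{IEEEproof}(Lemma~\ref{lem:vector})
Divide the first phase into groups of $B=\lceil C_2\ln m\rceil$ slots, and let $d=\lfloor pB\rfloor$. Write $E\subseteq[B]=\{1,\ldots,B\}$ for the slots of a group that a monitor receives. Then $\chi=\Prob[|E|=d]$ has order $B^{-1/2}$. Take $C_2=C_2(\delta)$ so large that $1\le d<B$, $m<2^B$ and $m(p^2+\delta^2)^B\le\chi/2$. Take $|\F|>\max(m,B)$.

We first define forms in auxiliary variables, which are never transmitted. Let $\Omega$ be the set of all $\{0,1\}$-valued functions on the subsets of $[B]$. Take variables $r_h^i$ for $0\le i\le B$ and $h\in\Omega$, except that $r_h^B=0$ when $h(\emptyset)=1$. With $h^i(A)=h(A\triangle\{i\})$, define vectors $z^{i,0},z^{i,1}$, for $i\in[B]$, by
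\[
z_h^{i,0}=r_h^{i-1}-r_h^i,\qquad z_h^{i,1}=r_h^{i-1}-r_{h^i}^i.
\]
Assign $B+1$ vectors to slot $i$: the vector $z^{i,1}$, a threshold-$d$ share of $z^{i',0}$ for each $i'\ne i$, and a threshold-$(d+1)$ share of $r^0$. These are Shamir shares \cite{Shamir}, with separate masking variables for each sharing. A set of shares that reaches the threshold spans the entries of the shared vector and no other form free of masks. A smaller set spans no nonzero form free of masks.

We determine which forms in $r^0$ are spanned by the vectors assigned to $E$. If $|E|>d$, all are. If $|E|=d$, the forms free of masks are spanned by $z^{i,1}$ for $i\in E$ and $z^{i,0}$ for $i\notin E$. Their entries are the edges of disjoint paths on the variables $r_h^i$. The path from $r_h^0$ ends at a variable set to zero exactly when $h(E)=1$. We therefore obtain precisely the span of $\{r_h^0:h(E)=1\}$. If $|E|<d$, only the $z^{i,1}$ with $i\in E$ are available. Every path is then broken, and no nonzero form in $r^0$ is spanned.

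Let $f\in\Omega$ be zero on the reception sets of the marked monitors and one elsewhere. Since $m<2^B$, $f$ is not identically zero. Let $\cY_f$ be spanned by the differences $r_h^0-r_{h\oplus f}^0$, which come from $|\Omega|/2$ disjoint pairs. The vectors of $E$ span all of $\cY_f$ if $|E|>d$, and meet it trivially if $|E|<d$. If $|E|=d$, the intersection is generated by the pairs with $h(E)=(h\oplus f)(E)=1$. There are $|\Omega|/4$ such pairs if $f(E)=0$, and none otherwise.

Set $b=(B+1)|\Omega|$. Let $\Lambda$ be the linear map that sends the $b$ coordinates transmitted in slot $i$ to the $b$ forms assigned to that slot. The subspace for this group is $\Lambda^{-1}(\cY_f)$. If $\cK$ is the span of the coordinates received in $E$, then
\[
\dim\bigl(\cK\cap\Lambda^{-1}(\cY_f)\bigr)=\dim(\cK\cap\ker\Lambda)+\dim(\Lambda\cK\cap\cY_f)
=\varphi(E)+\frac{\mathbf 1\{|E|=d,\ f(E)=0\}}{4(B+1)},
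\]
where $\varphi$ does not depend on $f$. This dimension lies in $[0,B]$. A marked monitor always has $f(E)=0$, while an unmarked one has $f(E)=0$ with probability at most $m(p^2+\delta^2)^B\le\chi/2$. The marked mean thus exceeds the unmarked mean by at least $\gamma=\chi/(8(B+1))$, which has order $B^{-3/2}$.

Use $I=\lceil C_3B^6\rceil$ groups, let $\cY$ be the direct sum of their subspaces, and take $T_1=IB$ and $T_2=\lceil T_1/p\rceil$. The groups are independent. For large $C_3(\delta)$, Hoeffding's inequality and a union bound show that, with probability at least $3/4$, every monitor's intersection with $\cY$ has dimension within $I\gamma/4$ of its mean. We may then take $g=I\gamma/2$. By the maximal form of the same inequality, all second-phase counts stay within $\epsilon=g/8$ of their means with probability at least $3/4$. For large $C_3$ we also have $g\ge8$, so \eqref{eq:surplus} gives expected surplus at least $g/4$. Since $T=O(B^7)$ and $T/g=O(B^{5/2})$, the lemma follows.
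\end{IEEEproof}

\begin{IEEEproof}(Lemma~\ref{lem:beat})
Fix a small $\epsilon>0$, and use independent cycles of two frames. The first frame follows IIR. It ends as soon as at most one monitor has not decoded and that monitor lacks at most $\epsilon\sqrt k$ symbols. Let $w$ be the number it lacks, with $w=0$ if all have decoded. The second frame is an OR frame with the rounds of Lemma~\ref{lem:scalar} for $\ell=1$. It lasts until every monitor has decoded both updates.

With probability bounded away from zero, at time $\lfloor\mu\rfloor$ of the first frame monitor~$1$ has received fewer than $k-\epsilon\sqrt k$ symbols and all others have received at least $k$. In that event $w=\lfloor\epsilon\sqrt k\rfloor$. Hence $\E[w]$ has order $\sqrt k$.

While the lagging monitor is marked, its surpluses in successive rounds are independent and identically distributed, bounded, and of positive mean. The number of rounds it needs is therefore $O(\sqrt k)$ in root mean square, and exceeds $Q$ with exponentially small probability. All other waiting times are bounded by negative binomial variables. So every frame length $Y$ and every delay $D$ from generation to decoding is within $O(\sqrt k)$ of $\mu$ in root mean square. A frame of length $Y$, followed by an update of delay $D$, contributes the area $YD+Y^2/2$ to the age integral. It follows that the AoI is at most $\bar D+\bar Y/2+O(1)$, where the bars denote means over monitors and frames. For IIR, the same expression holds with equality.

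We compare one cycle with two IIR frames, in expectation and up to $O(1)$. The first frame is shorter by $\E[w]/p$. By \eqref{eq:wald}, the lagging monitor's first delay is longer by at most $(\kappa-1/p)\E[w]$. Its second delay is longer by at most $\E[w]/p$. The other delays do not increase.

The second frame has length at most $\max(X_1+X',X_2,\ldots,X_m)$. Here the $X_j$ are independent copies of $X$, and $X'$ is an independent time to receive $w+T$ symbols. This exceeds $\max_jX_j$ by at most $X'\mathbf 1\{X_1+X'>\max_{j>1}X_j\}$. Given $X'$, the indicator has mean at most $1/m+O(X'/\sqrt k)$, by symmetry and because $\max_x\Prob[X=x]=O(1/\sqrt k)$. The second frame is thus longer by at most $(1/m+O(\epsilon))\E[w]/p$. Adding these changes gives
\[
2\bigl(\Delta-\IIR\bigr)\le\frac{\E[w]}p\Bigl(\frac{p\kappa}m+\frac1{2m}-\frac12+O(\epsilon)\Bigr)+O(1).
\]
Lemma~\ref{lem:scalar} allows $p\kappa$ arbitrarily close to $1+1/\delta$. Since $m>3+2/\delta$, the bracket is negative for suitable $\kappa$ and $\epsilon$.
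\end{IEEEproof}

\begin{IEEEproof}(Lemma~\ref{lem:typ})
There are polynomially many instances of \eqref{T1}--\eqref{T4}, so it suffices to show that each fails with probability at most $k^{O(1)}2^{-\lambda}$. For \eqref{T1}, this follows from Hoeffding's inequality. A variable with at most $q^N$ values takes a value of probability below $q^{-N-\lambda}$ with probability at most $q^{-\lambda}$. Applying this conditionally to the symbols received in $(t,t']$ gives \eqref{T2}.

Write $M_{<v}=(M_0,\ldots,M_{v-1})$. If $M_u$ has been decoded, then $\Prob[O_j^t\mid M_{<u},\cE]=q^{-k}\Prob[O_j^t\mid M_{<u+1},\cE]$, so $\rho_j(u,t)=k+\rho_j(u+1,t)$. Given $M_{<v}$ and $\cE$, the likelihood ratio $q^{\rho_j(v,t)-\rho_j(u+1,t)}$ has mean at most one. Markov's inequality gives \eqref{T3}.

For \eqref{T4}, assume $j\ne J$ and $v<t$. For a slot $i\in(v,t]$, let $q^{-\alpha_i}$ be the conditional probability of the transmitted symbol, given $M_{<v}$, $\cE$, $O_j^{i-1}$ and $O_J^{i-1}$. Define $\alpha_i'$ in the same way without $O_j^{i-1}$. Both are $\cF_{i-1}$-measurable, because the code is causal and the updates are independent of $\cE$. Let $a_i$ indicate that $j$ or $J$ receives slot $i$, and let $a_i'$ indicate that $J$ does. The chain rule gives
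\[
\rho_j(v,t)\le\sum_ia_i\alpha_i,\qquad\rho_J(v,t)=\sum_ia_i'\alpha_i'.
\]
Given $M_{<v}$ and $\cE$, the partial products of $q^{a_i'(\alpha_i-\alpha_i')}$ form a supermartingale for the joint observations of $j$ and $J$. Hence $\sum_ia_i'\alpha_i\le\rho_J(v,t)+\lambda$, except with probability $q^{-\lambda}$.

Next, $a_i-(1+\delta)a_i'$ lies in $[-1,1]$, is independent of $\cF_{i-1}$, and has mean $1-\delta^2-(1+\delta)p=0$. Each $\alpha_i$ exceeds $1+\lambda$ with probability at most $q^{-\lambda}$. Azuma's inequality, applied with $\alpha_i$ truncated at $1+\lambda$, gives
\[
\sum_i\bigl(a_i-(1+\delta)a_i'\bigr)\alpha_i\le\lambda(1+\lambda)\sqrt{t-v},
\]
except with probability $e^{-\lambda^2/2}+(t-v)q^{-\lambda}$. Combining these inequalities proves \eqref{T4}.
\end{IEEEproof}

\begin{IEEEproof}(Lemma~\ref{lem:area})
Let $d(s)\le\infty$ be the first time at which $U_j\ge s$. Exchanging the order of integration gives
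\[
\int_0^H(t-U_j(t))\,dt=\int_0^H\bigl(\min(d(s),H)-s\bigr)\,ds\ge\int_0^{(H-6\mu)^+}\min(d(s)-s,6\mu)\,ds.
\]
On an interval $(u,v]$, the last integrand is nonnegative, nonincreasing and concave. Its mean is $d-(u+v)/2$ if $d-u\le6\mu$, and at least $3\mu$ otherwise. Its mean over an initial part of the interval is no smaller. This proves the first claim.

Now let $s$ be typical. Suppose that a monitor has decoded $i\le3$ updates with timestamps at least $u$ by a time $d\le u+6\mu$, and that these times lie in the typical window. Repeated use of \eqref{T3}, followed by \eqref{T2}, gives $N_j(u,d)\ge ik-4\lambda$. By \eqref{T1},
\begin{equation}\label{eq:count}
d-u\ge i\mu-O(\eta).
\end{equation}
If $x_j(s')<\frac32\mu$, the interval $(u,v]$ containing $s'$ has $d-u<6\mu$, so \eqref{eq:count} applies. It gives $d-v\ge\mu-O(\eta)$ and $d-u\ge2\mu-O(\eta)$. Their average is the second claim. They also show that
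\begin{equation}\label{eq:tight}
x_j(s')\le\theta\quad\text{implies}\quad d-v=\mu+O(\theta)\ \text{ and }\ v-u=\mu+O(\theta).
\end{equation}
\end{IEEEproof}

\begin{IEEEproof}(Lemma~\ref{lem:struct})
Call an interval of monitor $j$ \emph{sampled} if it contains one of the points $s+in/2$ in the definition of regularity. Every sampled interval satisfies \eqref{eq:tight}. Suppose that consecutive points lie in $(u,v]$ and $(u',v']$ with $v<u'$. Then $u'<v+n/2$, so $M_v$, $M_{u'}$ and $M_{v'}$ are all decoded by time $v+\frac52\mu+O(\theta)$. This contradicts \eqref{eq:count}. The sampled intervals of each monitor therefore cover $[s-3n,s+(R+5)n]$ without gaps.

Let $v$ be the right end of a sampled interval of monitor $j$, decoded at time $d$, and let $v+L\le t\le v+n-L$. Then $t<d$, and \eqref{T1}--\eqref{T3} give
\[
\rho_j(v,t)\ge k-N_j(t,d)-2\lambda\ge pL-O(\theta).
\]
For $v<v'\le t$, they give
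\[
\rho_j(v',t)\le\rho_j(v',d)\le N_j(v,d)-k+2\lambda=O(\theta).
\]
By \eqref{T4}, used in both directions, $\rho_1(v,t)>k^{0.65}>\rho_1(v',t)$. Hence $\hat u(t)=v$.

Let $u_0<s\le u_1<\cdots<u_{R+2}$ be consecutive values of $U_1$. Each $u_r$ is the right end of a sampled interval of monitor~$1$, and lies within $n/2+O(\theta)$ of such an end $v$ for monitor $j$. The ranges of $t$ on which $\hat u(t)=u_r$ and $\hat u(t)=v$ overlap, so $u_r=v$. With \eqref{eq:tight}, this shows that the $u_r$ are consecutive values of every $U_j$, and proves the first two properties. The third holds because $u_0+2L<s<u_1-2L$ and $u_r=u_0+rn+O(R\theta)$, where $R\theta=o(L)$.
\end{IEEEproof}

\end{document}
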